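\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb{C}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Jb}{J_{\mathrm{bad}}}
\DeclareMathOperator{\Sing}{Sing}
\DeclareMathOperator{\Jac}{Jac}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{exm}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Galois Groups of Generating Matrices]
{Galois Groups of Generating Matrices for Symmetric Tensors of Order at Least Four}
\author{Claude}
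\date{Autonomous unpublished manuscript}

\begin{abstract}
Nie showed that when a general symmetric tensor of rank $r$ has finitely many
decompositions, they correspond to the nondefective solutions of a system of
linear and quadratic equations in a {\it generating matrix}.
We prove that, for order $m\ge4$, the Galois group of these solutions is the
full symmetric group. Two cases are left open: ternary octics of rank $15$,
and quartics in six variables of rank $21$.
The nondefective solutions are simple, and in at most four variables there are no others.
For fixed $m\ge 4$ and large $n$ such that $n+1$ divides $\binom{n+m}{m}$,
a general tensor of dimension $n+1$ has at least $2^{n/4}$ rank decompositions.
In these formats, no rank decomposition can be obtained exactly by arithmetic,
radicals and eigenvalue problems of polynomial size.
\end{abstract}

\maketitle

\section{Introduction}

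Write $\mathtt{S}^m(\C^{n+1})$ for the space of complex symmetric tensors of order $m$
and dimension $n+1$. A {\it decomposition} of length $r$ is an expression
\begin{equation}\label{eq:dec}
\mF=u_1^{\otimes m}+\cdots+u_r^{\otimes m},\qquad u_i\in\C^{n+1}.
\end{equation}
We identify decompositions that differ by reordering the $u_i$ or by scaling
them with $m$-th roots of unity. Let $\sigma_r$ be the projective closure of the set of
tensors \eqref{eq:dec}, and put
\[
d=r(n+1)-1-\dim\sigma_r .
\]
Our subject is the case $d=0$, in which a general $\mF\in\sigma_r$ has a finite number
$\delta$ of decompositions of length $r$. Then either $r(n+1)<\binom{n+m}{m}$,
or equality holds and $\sigma_r$ is the whole space. The second case is called
{\it perfect}. For $m\ge5$ it occurs, for instance, whenever $m$ and $n+1$ are coprime.

\subsection{Generating matrices}

We recall the construction of Nie \cite{Nie}. Index the entries of $\mF$ by the monomials
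$x^\alpha$ of degree at most $m$ in $x_1,\ldots,x_n$.
Let $\mathbb B_0$ consist of the first $r$ monomials in the list
$1,x_1,\ldots,x_n,x_1^2,x_1x_2,\ldots$, and let
$\mathbb B_1=\bigcup_i x_i\mathbb B_0\setminus\mathbb B_0$.
A matrix $G\in\C^{\mathbb B_0\times\mathbb B_1}$ defines the polynomials
\[
\varphi[G,\alpha]=\sum_{\beta\in\mathbb B_0}G(\beta,\alpha)x^\beta-x^\alpha
\qquad(\alpha\in\mathbb B_1).
\]
Let $M_i(G)$ be the matrix of multiplication by $x_i$ on the span of $\mathbb B_0$,
followed by reduction with these polynomials. The {\it consistent generating matrices}
of $\mF$ are the solutions of
\begin{equation}\label{eq:sys}
\left\{
\begin{aligned}
&\mF_{\alpha+\gamma}=\sum_{\beta\in\mathbb B_0}G(\beta,\alpha)\mF_{\beta+\gamma}
&&(\alpha\in\mathbb B_1,\ |\alpha+\gamma|\le m),\\
&M_i(G)M_j(G)=M_j(G)M_i(G)&&(1\le i<j\le n).
\end{aligned}\right.
\end{equation}
A solution is {\it nondefective} if the $\varphi[G,\alpha]$ have $r$ distinct common zeros.

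For $d=0$ and general $\mF\in\sigma_r$, the main theorem of \cite{Nie}
(Theorems~3.2 and 3.4, with Proposition~2.3) gives a bijection between the
nondefective solutions of \eqref{eq:sys} and the $\delta$ decompositions of $\mF$.
Algorithm~4.1 of that paper computes all of them.

As $\mF$ runs through loops in a dense open subset of $\sigma_r$, these solutions are permuted.
The resulting group $\Gamma\subseteq\mathfrak S_\delta$ is their Galois group over the field
$\C(\mF)$ of rational functions of the tensor \cite{Har}.
It tells us whether solving \eqref{eq:sys} can be split into algebraic problems of smaller degree.

\subsection{Existing work}

Let $m\ge3$. If $r(n+1)<\binom{n+m}{m}$, then $\delta=1$ except in three cases with $\delta=2$,
by Chiantini, Ottaviani and Vannieuwenhoven \cite[Theorem~1.1]{COV}.
In the perfect case, Galuppi and Mella \cite{GM}, completing work of Mella \cite{Mel},
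proved that $\delta\ge2$ unless $n=1$ or $(n,m)=(2,5),(3,3)$.
The values $\delta=5$ for ternary septics and $\delta=16$ for ternary octics
are recorded by Ranestad and Schreyer \cite{RS}.
Hauenstein et al.\ \cite{HOOS} count decompositions numerically by monodromy loops,
using the elementary fact that $\Gamma$ is transitive.
We know of no earlier determination of $\Gamma$ for an infinite family with $\delta>2$.

The critical divisors studied below are Terracini loci of codimension one.
For $n=2$, the cases in which they exist were classified by Ballico, Brambilla
and Fontanari \cite{BBF}. At ranks well below the generic one, decompositions can often be
computed with linear systems and small eigenvalue problems; see \cite{KMW,SLK}.

\subsection{Contributions}

We strengthen Nie's theorem for $d=0$ as follows.

\begin{theorem}\label{thm:main}
Let $m\ge4$ and $d=0$, and let $\mF\in\sigma_r$ be general.
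\begin{itemize}
\item[(i)] At each of the $\delta$ nondefective solutions, the Jacobian matrix of
\eqref{eq:sys} has full column rank. If $n\le3$, the system has no other solution.
\item[(ii)] If $(n,m,r)\ne(2,8,15),(5,4,21)$, then $\Gamma=\mathfrak S_\delta$.
\end{itemize}
\end{theorem}

Part (i) follows from standard facts. For $n\le3$ it makes the nondefectiveness
conclusion of \cite[Proposition~3.10(i)]{Nie} unconditional.
The main result is (ii) in the perfect case. Its proof also shows that the group is large.

\begin{theorem}\label{thm:count}
Fix $m\ge4$. In every perfect case with $n$ sufficiently large, $\delta\ge2^{n/4}$.
\end{theorem}

\begin{cor}\label{cor:tower}
Suppose that Theorem~\ref{thm:main}(ii) applies and $\delta\ge5$.
Consider a tower of fields over $\C(\mF)$ in which each step adjoins a radical or a root of a
polynomial of degree less than $\delta$. No nondefective solution of \eqref{eq:sys},
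and no decomposition of length $r$, is defined over a field of the tower.
\end{cor}

In the setting of Theorem~\ref{thm:count}, an exact method based on arithmetic, radicals and
eigenvalues therefore needs a matrix of size at least $2^{n/4}$, even to find one decomposition.
This way of using Galois groups appears, for example, in \cite{BDEG}.
It places no restriction on approximate methods.
We do not determine $\Gamma$ for cubics or in the two excluded cases.

As in Harris \cite{Har}, the first step is to find a transposition.
If $\Gamma$ is then not symmetric, it preserves a system of blocks.
Differentiating functions of the blocks gives a function of negative degree
with restricted poles (\S\ref{sec:map}). We rule out this function by the differential
Horace degeneration of Alexander and Hirschowitz \cite{AH,BO}, applied to the tangential
projection used in \cite{Mel,GM}. The limit is studied in \S\ref{sec:proj},
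and the proofs are completed in \S\ref{sec:proofs}.

\section{Preliminaries}

\noindent{\bf Notation.}
Put $N=n+1$ and $D_j=\binom{n+j}{n}$. We regard forms of degree $m$ as linear functions on
$S=\mathtt S^m(\C^N)$, via $K(u^{\otimes m})=K(u)$.
The dimension of a linear system is its vector space dimension.
A singular point of $K$ in $\P^n$ is a {\it node} if the Hessian $\nabla^2K$ has rank $n$ there.
For a linear system $\mM$, the members singular at $x$ form the subsystem $\mM_{2x}$.
Points of $\P^n$ are identified with representing vectors when convenient.

A holomorphic map between manifolds of equal dimension has a {\it fold} at a point
if its differential has a one-dimensional kernel, along which the Jacobian determinant
has nonzero derivative. In suitable coordinates the map is $(y_1^2,y_2,y_3,\ldots)$.
The {\it fold involution} is $y_1\mapsto-y_1$. Folds persist under small perturbations,
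and their involutions vary holomorphically.

\subsection{Linear systems with general base points}

We use two published results.

\begin{itemize}
\item[(AH)] For $j\ge3$, being singular at $k$ general points imposes $\min(Nk,D_j)$
conditions on forms of degree $j$, unless $(n,j,k)$ is
$(2,4,5)$, $(3,4,9)$, $(4,4,14)$ or $(4,3,7)$. See \cite{AH,BO}.
\item[(WD)] Let $n\ge3$. Suppose that $j\ge4$, $Nk<D_j$ and $(n,j,k)\ne(3,4,8)$,
or that $j=3$ and $k<D_3/N-(n-1)/3$. Then a general form of degree $j$ singular at $k$
general points has nodes at these points and no other singular point.
See \cite[Theorem~1.1]{Bal} and \cite[Theorem~4.1]{Mel}, with \cite[Theorem~1.4]{CC}.
\end{itemize}

A general hyperplane section of a nondegenerate irreducible variety of positive dimension spans the hyperplane.
Hence, in a linear system of dimension $b$ on an irreducible variety, the member through
$b-1$ general points is a general member.

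\begin{lemma}\label{lem:rel}
Let $\mB\subseteq\mA$ be linear systems on $\P^n$, with $\mB$ of codimension $e$.
Suppose that $k+e$ general double points impose $N(k+e)$ conditions on $\mA$.
After $k$ general double points are imposed on both systems, the codimension is still $e$.
\end{lemma}
\begin{proof}
Impose the points one at a time. The successive drops in $\dim\mB$ are nonincreasing and at most $N$.
If the codimension decreases during the first $k$ steps, it therefore decreases in each
of the next $e$ steps. It would then become negative.
\end{proof}

\begin{lemma}\label{lem:pts}
Let $m\ge4$, $n\ge2$ and $Nr=D_m$, and let $Z'$ consist of $r-1$ general points.
Then $Z'$ is cut out, as a scheme, by forms of degree $m-1$.
For every $p\notin Z'$, the set $Z'\cup\{p\}$ imposes independent conditions on forms
of degree $m$ and is cut out by them as a scheme.
\end{lemma}
\begin{proof}
We have $D_{m-1}=rmN/(n+m)\ge2r\ge r+N$. So $r-1$ is less than the codimension of the Veronese
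variety of degree $m-1$, and the generalized trisecant lemma gives the first assertion.
Forms through $Z'$ do not all vanish at $p$, which gives independence.
Multiplying those of degree $m-1$ by the linear forms through $p$ gives the last assertion.
\end{proof}

\subsection{Joins}

For an irreducible nondegenerate $A\subseteq\P^M$, Palatini's lemma gives
\begin{equation}\label{eq:pal}
\dim\sigma_k(A)\ge\min\{M,\ \dim A+2(k-1)\},
\end{equation}
where $\sigma_k(A)$ is the closure of the union of spans of $k$ points of $A$.

\begin{lemma}\label{lem:join}
Let $A,A'\subseteq\P^M$ be irreducible, and let $R$ be a closed set meeting their join in
codimension at least two. The line through general points $y\in A$ and $y'\in A'$
contains no point of $R\setminus\{y,y'\}$.
\end{lemma}
\begin{proof}
Consider triples $(y,y',z)$, with $(y,y')$ in a small dense open subset of $A\times A'$ and
$z$ a third point of the line. By Terracini's computation, the map to $z$ has constant rank,
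equal to the dimension of the join. The preimage of $R$ thus has codimension at least two,
so it cannot dominate $A\times A'$.
\end{proof}

\subsection{Finite covers of a vector space}

Let $f:\C^l\to\C^M$ be a dominant polynomial map. Assume that its components are homogeneous
of one positive degree, for some nonnegative integer weights on the variables $z$.
Let $L\subseteq\C(z)$ be a finite extension of $\C(f)$, and let $Y$ be the normalization of $\C^M$ in $L$.
Then $f=g\circ\rho$, with $\rho:\C^l\to Y$ dominant and $g:Y\to\C^M$ finite.
Let $Y^\circ$ be the open set on which $g$ is \'etale.

\begin{lemma}\label{lem:neg}
If $f$ is a submersion at $z$, then $\rho(z)\in Y^\circ$.
If $L\ne\C(f)$, there is a regular function $\chi$ on $Y^\circ$ such that
$\chi\circ\rho$ is nonzero and homogeneous of negative degree.
\end{lemma}
\begin{proof}
A local holomorphic section of $f$ through $z$ gives one of $g$ through $\rho(z)$.
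The normal variety $Y$ is locally irreducible, so this section fills a neighborhood of $\rho(z)$.
This proves the first assertion.

Scaling permutes the finitely many finite extensions of $\C(f)$ in $\C(z)$.
Since $\C^*$ has no nontrivial finite quotient, it preserves $L$.
So $\C[Y]$ is graded. If $L\ne\C(f)$, it has a homogeneous element outside $\C[f]$.
The coordinate vector fields of $\C^M$ lift to $Y^\circ$ and lower degrees.
As our element is not a polynomial in these coordinates, it has nonzero derivatives of every order.
Take one of sufficiently high order.
\end{proof}

\section{Properties of the decomposition map}\label{sec:map}

In this section the case is perfect, with $m\ge4$ and $n\ge2$. Consider
\[
f:(\C^N)^r\to S,\qquad f(u)=\sum_i u_i^{\otimes m},\qquad J=\det df .
\]
The polynomial $J$ is nonzero and homogeneous of degree $N(m-1)$ in each $u_i$.
The annihilator of the image of $df$ consists of the forms singular at all $p_i=[u_i]$.
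Where $df$ has corank one, let $K$ span this annihilator and let $\xi$ span the kernel. Then
\begin{equation}\label{eq:dJ}
dJ(\eta)=c\sum_i\xi_i^T\nabla^2K(u_i)\,\eta_i,\qquad c\ne0 .
\end{equation}
Replacing $u_i$ by $\tau_iu_i$ multiplies $\xi_i^T\nabla^2K(u_i)\xi_i$ by $\tau_i^{-m}$.
So if one of these numbers is nonzero, $f$ has a fold at a general rescaling of $u$.

Call $u'=(u_1,\ldots,u_{r-1})$ {\it admissible} if the system $\mL(u')$ of forms of degree $m$
singular at its points has dimension $N$. A basis of $\mL(u')$ then defines the
{\it tangential projection} $\psi_{u'}:\C^N\to\C^N$. Its Jacobian determinant is a nonzero multiple
of $J(u',\cdot)$, and $\xi\mapsto\xi_r$ identifies $\ker df$ with $\ker d\psi_{u'}$.

\subsection{Critical divisors}

Let $\mT$ be an irreducible component of $\{J=0\}$. After renumbering, its equation involves $u_r$.
At a general $u\in\mT$, the points $p_1,\ldots,p_{r-1}$ are then general and differ from $p_r$.
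So Lemma~\ref{lem:pts} applies to $Z=\{p_1,\ldots,p_r\}$.
Let $K$ be a general form singular on $Z$, and let $\mK$ be the cone swept out by these forms. Put
\[
\mA=\{\dot K:\ \nabla\dot K(u_i)\in\operatorname{im}\nabla^2K(u_i)\text{ for all }i\}.
\]
Every member of $\mA$ vanishes on $Z$. If $p_i$ is a node, the $i$-th condition says only that $\dot K(p_i)=0$.

\begin{lemma}\label{lem:tan}
The tangent space $T_K\mK$ lies in $\mA$, and its members vanish on $\Sing K$.
If $dJ(u)\ne0$, then $T_K\mK=\mA$, and the fiber of $u\mapsto[K]$ on $\mT$
has tangent space $\bigoplus_i\ker\nabla^2K(u_i)$.
\end{lemma}
\begin{proof}
Differentiating $\nabla K(u_i)=0$ gives
\begin{equation}\label{eq:diff}
\nabla\dot K(u_i)+\nabla^2K(u_i)\eta_i=0\qquad(1\le i\le r),
\end{equation}
so $T_K\mK\subseteq\mA$. Since $K$ is general in $\mK$, a general point of any component of $\Sing K$
extends to a local family $x(K)$ of singular points. Differentiating $K(x(K))=0$ gives $\dot K(x)=0$.

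If $dJ(u)\ne0$, the corank is one. By \eqref{eq:dJ}, every solution $(\eta,\dot K)$ of \eqref{eq:diff} has
$dJ(\eta)=-c\,\dot K(df(\xi))=0$. So $\eta$ is tangent to $\mT$, and $\dot K$ is the corresponding
derivative of $K$, up to a multiple of $K$. This gives the remaining assertions.
\end{proof}

\begin{defi}
A component $\mT$ is {\it good} if, at its general point, $f$ has a fold and $K$ has nodes at
$p_1,\ldots,p_r$. Let $\Jb$ be the product of the equations of the other components.
\end{defi}

On a good component, Lemmas~\ref{lem:pts} and \ref{lem:tan} give $\Sing K=Z$.
By symmetry, it is enough to check three nodes.

\begin{lemma}\label{lem:three}
Assume $\binom{r-1}{2}>N(m-1)$. Let $u'$ be admissible, and let $\psi_{u'}$ have a fold at $x$.
Suppose that the member of $\mL(u')$ singular at $x$ has nodes at $x$ and at two points of $u'$.
Then $(u',x)$ lies on a single component of $\{J=0\}$, and this component is good.
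\end{lemma}
\begin{proof}
At $(u',x)$ we have $\xi_r^T\nabla^2K(u_r)\xi_r\ne0$. So $dJ\ne0$, the component $\mT$ is unique
and involves $u_r$, and $f$ has a fold at its general point.

Let $s$ be the number of $p_i$ that are not nodes at a general point of $\mT$.
Their indices are less than $r$, and $s\le r-3$.
Permuting the first $r-1$ indices produces at least $\binom{r-1}{s}$ different irreducible factors
of $J$, each involving $u_r$. Hence $\binom{r-1}{s}\le N(m-1)$, and $s\le1$.

Suppose that $s=1$ and that $p_1$ is not a node.
By Lemma~\ref{lem:tan}, $p_1$ moves along a curve $C\subseteq\Sing K$ while $K$ stays fixed,
and all members of $\mA$ vanish on $C$.
These include the products $\ell K_1$, where $\ell$ is a linear form through $p_1,p_r$,
and $K_1$ has degree $m-1$ and vanishes at $p_1,\ldots,p_{r-1}$.
By Lemma~\ref{lem:pts}, $C$ is the line through $p_1$ and $p_r$.
This is impossible, since $p_r$ is a node.
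\end{proof}

\subsection{Transpositions}

The map $f$ is not proper, so we must also control the decompositions that escape to infinity.

\begin{prop}\label{prop:transp}
Let $\mT$ be good. The monodromy around a general point of the hypersurface
$\Sigma=\overline{f(\mT)}$ is the transposition of the two decompositions that merge at the fold.
\end{prop}
\begin{proof}
Let $u\in\mT$ be general and $\mF=f(u)$. Choose a local equation $\kappa$ of $\Sigma$ with $d\kappa(\mF)=K$.
Near $u$ we have $\kappa\circ f=y^2$ for a holomorphic function $y$.

Let $\mathcal N$ be the set of limits of $f(w^k)$, over all sequences $w^k\to\infty$.
It is a proper algebraic subset of $S$ \cite{Jel}.
Suppose that $\Sigma\subseteq\mathcal N$. Then the two sets agree near $\mF$.
Take a sequence with $f(w^k)\to\mF$, $\|w_1^k\|\to\infty$ and $w_1^k/\|w_1^k\|\to x$.
For $\eta\in\C^N$, replace $w_1^k$ by $w_1^k+\|w_1^k\|^{1-m}\eta$.
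The new sequence is unbounded, and its image tends to $\mF+m\,x^{m-1}\eta$,
where the product is the symmetric product.

Thus $\kappa$ vanishes, near $\mF$, on the affine space $\mF+x^{m-1}\C^N$.
Its first derivative shows that $K$ is singular at $x$, so $[x]=p_i$ for some $i$.
Now differentiate $\kappa\circ f=y^2$ twice with respect to $u_i$.
The term with the Hessian of $\kappa$ vanishes, and we get
\[
\eta^T\nabla^2K(u_i)\,\eta=2\,(d_{u_i}y(\eta))^2 .
\]
The left side has rank $n\ge2$ and the right side has rank at most one.
This contradiction shows that $f$ is finite over a neighborhood of $\mF$.

Since $\mF$ is general in $\Sigma$, each critical point above it lies on a critical divisor
dominating $\Sigma$, and the image of $df$ there is $T_\mF\Sigma$.
The nonzero vectors of that point therefore lie in $\Sing K=Z$.
The tensors $u_i^{\otimes m}$ are linearly independent, so the point defines the same decomposition as $u$.
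Permutations and roots of unity act freely on the orbit of $u$.
Hence the cover of degree $\delta$ has exactly one ramification point above $\mF$, and it is simple.
\end{proof}

\subsection{Blocks and functions of negative degree}

We first describe $f$ when $u_r$ is small. Near an admissible $u'$, the map $u'\mapsto f(u',0)$
parametrizes a submanifold of codimension $N$. Choose local coordinates $(w,\Phi)$ on $S$
in which this submanifold is $\Phi=0$. The map
\begin{equation}\label{eq:blow}
\tilde f(u',x,\tau)=\big(w(f(u',\tau x)),\ \tau^{-m}\Phi(f(u',\tau x)),\ \tau\big)
\end{equation}
extends holomorphically to $\tau=0$. There its first component is a coordinate system for $u'$,
and its second component is $\psi_{u'}(x)$.

\begin{prop}\label{prop:theta}
If $\Gamma\ne\mathfrak S_\delta$, there is a nonzero $\theta\in\C[u][1/\Jb]$ with the following properties.
\begin{itemize}
\item[(i)] It is homogeneous in $u_r$ of degree $-km$, for some integer $k\ge1$.
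\item[(ii)] If $u'$ is admissible, $\psi_{u'}$ has a fold at $x$, and $(u',x)$ lies on a good component,
then $\theta(u',\cdot)$ is invariant under the fold involution.
\end{itemize}
\end{prop}
\begin{proof}
The transpositions in $\Gamma$ generate a normal subgroup, which is the product of the
symmetric groups on its orbits. So these orbits form a system of at least two blocks.
Let $L\ne\C(f)$ be the corresponding intermediate field. Take $Y$, $\rho$ and $\chi$ from Lemma~\ref{lem:neg}.

Transpositions act trivially on the set of blocks. By Proposition~\ref{prop:transp}, $Y\to S$ is therefore
\'etale above the general point of the image of each good component.
Together with Lemma~\ref{lem:neg}, this gives $\chi\circ\rho\in\C[u][1/\Jb]$.
Since $\Jb$ is multihomogeneous, $\chi\circ\rho$ is a finite sum of multihomogeneous terms in the same ring.
It has negative total degree, and it is invariant under permutations and $m$-th roots of unity.
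So its lowest degree in $u_r$ is $-km$ for some $k\ge1$.
Let $\theta$ be its part of that degree.

In the situation of (ii), $\tilde f$ has a fold at $(u',x,0)$. Let $\iota$ be its involution.
For small $\tau\ne0$, $\iota$ is the fold involution of $f$ along the good component.
It exchanges decompositions in the same block, so it preserves $\rho(u',\tau x)$.
It therefore preserves $\tau^{km}\chi(\rho(u',\tau x))$, whose value at $\tau=0$ is $\theta(u',x)$.
\end{proof}

\subsection{Ternary tensors}

For $n=2$ a direct count, in the spirit of Arbarello and Cornalba \cite{AC}, suffices.

\begin{prop}\label{prop:plane}
In a perfect case with $n=2$, and with $m=7$ or $m\ge10$, every component of $\{J=0\}$ is good.
Consequently $\Gamma=\mathfrak S_\delta$.
\end{prop}
\begin{proof}
We use the notation of Lemma~\ref{lem:tan}. Suppose that $K=A^2B$ with $\deg A=e\ge1$.
At most $e(e+3)/2$ of the general points $p_1,\ldots,p_{r-1}$ lie on $A$.
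The others are singular points of $B$, so there are at most $D_{m-2e}/3$ of them.
(This follows from (AH), and is immediate in degrees at most two.)
The resulting inequality is $e(4m-3-7e)\le6$. It fails for all integers $1\le e\le m/2$.
So $K$ is reduced.

Thus $K$ determines $Z$ up to finitely many choices, and $\dim\mK\ge2r$.
The forms through $Z$ have dimension $2r$, so they all lie in $T_K\mK\subseteq\mA$,
and $df$ has corank one. By Lemmas~\ref{lem:pts} and \ref{lem:tan}, all $p_i$ are nodes and $\Sing K=Z$.

If $K$ had a factor of degree $1\le e\le m/2$, that factor would meet the rest of the curve in $e(m-e)$ points of $Z$.
This would give $e(m-e)-1\le e(e+3)/2$, which is false. So $K$ is irreducible.

The $u_i^{\otimes m}$ are independent, so some $\xi_i$ is not a multiple of $u_i$.
By \eqref{eq:dJ}, $J$ vanishes simply on $\mT$. Since $\mT$ involves $u_r$, we get $\nabla^2K(u_r)\xi_r\ne0$.
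Suppose that $\xi_r^T\nabla^2K(u_r)\xi_r$ vanishes on $\mT$.
Fix $u'$, and let $C$ be the curve on which $p_r$ moves.
Then $\xi_r$ gives its tangent direction, so $\psi_{u'}$ contracts $C$ to a point of $\P^2$.
Hence $K$ vanishes on $C$. But $p_r$ is a smooth point of $C$ and a singular point of the irreducible curve $K=0$,
which is a contradiction.

So $\mT$ is good and $\Jb=1$. A polynomial cannot satisfy Proposition~\ref{prop:theta}(i).
\end{proof}

\section{Projections from points of a hyperplane}\label{sec:proj}

In this section the case is perfect, with $n\ge3$, $m\ge4$ and $(n,m)\ne(5,4)$. So one of the following holds:
\[
n=3,\ m\ge5;\qquad n=4,\ m\ge6;\qquad n\ge5,\ m\ge5;\qquad n\ge6,\ m=4 .
\]

\subsection{An auxiliary linear system}

Put $E_j=\binom{n-1+j}{j}$, and define integers $a,b,\eps$ by
\[
E_m=nb+\eps,\quad 0\le\eps<n,\qquad a=r-1-b-\eps .
\]
From $D_m=D_{m-1}+E_m$ we get
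\begin{equation}\label{eq:room}
D_{m-1}=N(a+\eps+1)+b-\eps .
\end{equation}

\begin{lemma}\label{lem:num}
\begin{itemize}
\item[(i)] We have $b-\eps\ge N$. If $m=4$, then $b-\eps>(n^2-1)/3$.
\item[(ii)] We have $a\ge2$, and no nonzero form of degree $m-2$ is singular at $a$ general points.
\item[(iii)] If $\eps=n-1$, then $m\ge6$ and $b-\eps\ge N^2$.
\item[(iv)] We have $\binom{r-1}{2}>N(m-1)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Use $b-\eps>E_m/n-n$. In our range $E_m\ge2n^2$.
For $n\ge6$, we also have $E_4/n-n\ge(n^2-1)/3$.

(ii) By \eqref{eq:room},
\[
Na-D_{m-2}=E_{m-1}-b-n\eps-N\ \ge\ \frac{(m-1)(n-1)}{mn}E_{m-1}-n^2-1 .
\]
The right side increases with $m$. It is at least $N$ for $(n,m)=(3,7),(4,6)$, and for $m=5$, $n\ge5$.
So (AH) applies in these cases and for all larger $m$.
For $(3,5)$ and $(3,6)$ we have $a=6$ and $a=10$, and (AH) applies again.

For $m=4$ we need $a>n$. If $n\ge11$, then $a\ge(n+2)(n+3)/8-n>n$.
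The remaining perfect cases $n=6,8,10$ have $a=8,11,14$.

(iii) Since $n$ divides $mE_m$, the equality $\eps=n-1$ forces $n\mid m$.
For prime $n$, Lucas' theorem gives $\eps\le1$.
So either $n=4$ and $m\ge8$, or $m\ge n\ge6$.
In the first case $b\ge41$, and in the second $b\ge\lfloor\binom{2n-1}{n}/n\rfloor$.
Both bounds are at least $N^2+n$.

(iv) In our range $r-1\ge2N$ and $r-2\ge m$.
\end{proof}

Let $H=\{x_0=0\}$. Choose general points $p_1,\ldots,p_a\in\P^n$ and $q_1,\ldots,q_\eps\in H$.
Let $\mM$ consist of the forms of degree $m-1$ that are singular at the $p_i$ and whose restrictions
to $H$ are singular at the $q_j$. It defines a rational map $\pi:\P^n\dashrightarrow\P(\mM^*)$.
Let $X$ and $V$ be the closures of the images of $\P^n$ and $H$.

\begin{lemma}\label{lem:M}
The system $\mM$ has dimension $b+N$ and the following properties.
\begin{itemize}
\item[(i)] Restriction to $H$ is injective on $\mM$. Thus $V$ is nondegenerate.
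\item[(ii)] Two double points, each general in $\P^n$ or general in $H$, impose $2N$ conditions on $\mM$.
\item[(iii)] If $x$ is general in $\P^n$ or in $H$, a general member of $\mM_{2x}$
has nodes at $x,p_1,\ldots,p_a$.
\item[(iv)] The map $\pi$ is an isomorphism from a Zariski neighborhood of a general point of $H$
onto an open subset of $X$.
\item[(v)] For general $x\in\P^n$, the restriction of $\mM_{2x}$ to $H$ has no fixed component.
\end{itemize}
\end{lemma}
\begin{proof}
Up to a change of coordinates, we may choose the $p_i,q_j$ first, and then a general hyperplane $H$ through the $q_j$.
These points, together with up to $n-\eps$ general points of $H$, form a general tuple in $\P^n$.
Let $\mM^-\subseteq\mM$ consist of the forms singular at all $p_i,q_j$. It does not depend on $H$.

By \eqref{eq:room}, Lemma~\ref{lem:num}(i) and (AH), $a+\eps+2$ general double points impose
independent conditions in degree $m-1$. Moreover (WD) applies to $a+\eps+1$ points.
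This gives the dimension and (iii). It also gives (ii), unless $\eps=n-1$ and both points lie in $H$.
Part (i) follows from Lemma~\ref{lem:num}(ii).

The map given by $\mM^-$ is generically finite. If a general $x$ had the same image as another point,
every member singular at $x$ would be singular there too, contrary to (WD).
So the map is birational. It is an isomorphism onto its image near a general point of $H$,
because that point is general in $\P^n$. It factors through $\pi$, which proves (iv).

For general $x$, the system $\mM^-_{2x}$ has dimension at least two. By (WD) and $n\ge3$,
it has an irreducible member. So its base locus has codimension at least two.
A general $H$ contains a component of this locus only if the component lies in the span of the $q_j$.
This proves (v), unless $\eps=n-1$ and that span is in the base locus.

Finally let $\eps=n-1$. Among $N$ general points of $H$, each is separated from the others by a quadric.
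So their double points impose independent conditions in degree $m-1\ge5$.
For (v), apply Lemma~\ref{lem:rel} with $e=1$ and $k=a+1$ to the forms singular at the $q_j$,
and to the subsystem through a general point of their span.
For (ii), apply it with $e=N$ and $k=a$ to the forms singular at the $q_j$ and the first point,
and to the subsystem singular at the second point.
Here the hypothesis holds by (AH), \eqref{eq:room} and Lemma~\ref{lem:num}(iii).
\end{proof}

For general $h=(h_1,\ldots,h_b)\in H^b$, the members of $\mM$ through the $h_j$ form a system $\mM_h$
of dimension $N$. Let $\psi_h$ denote the map it defines, on $\C^N$ or on $\P^n$.
This is $\pi$ followed by projection from $b$ general points of $V$.

\begin{lemma}\label{lem:inner}
Projection from $b-1$ general points of $V$ maps $X$ birationally onto a hypersurface
$X'\subset\P^{n+1}$ of degree $\deg X-b+1$. It is an isomorphism onto its image near a general point of $V$.
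At a general point of the image $V'$ of $V$, the hypersurface $X'$ is smooth and has nondegenerate
second fundamental form. In particular, $\deg\psi_h=\deg X-b$.
\end{lemma}
\begin{proof}
Project from one point at a time. Let $V_j\subset X_j\subset\P^{n+b-j}$ be the images after $j\le b-2$ steps,
and assume that $X_j$ is smooth at a general point of $V_j$.
Since $V$ is nondegenerate, projection from general points of $V$ has maximal rank on any fixed linear space.
By Lemma~\ref{lem:M}(ii) and Terracini's lemma, the joins of $V_j$ with $V_j$ and with $X_j$ therefore have dimension
at least $\min(2n-1,n+b-j)\ge n+2$.

Let $y\in V_j$ be general, and let $x$ be general in $X_j$ or in $V_j$.
By Lemma~\ref{lem:join}, their line meets $X_j$ only at $x$ and $y$.
It is tangent at neither point, because $V_j$ is nondegenerate.
On the blow-up of $X_j$ at $y$, the fiber of the projection through $x$ is thus one reduced point.
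So the projection is an isomorphism over a neighborhood of the image of $x$, and it lowers the degree by one.

The tangent hyperplane to $X'$ at the image of a general $x\in H$ is the member of $\mM_{2x}$
through $b-1$ general points of $H$. This is a general member, so Lemma~\ref{lem:M}(iii) applies.
\end{proof}

\subsection{Folds and fibers}

\begin{lemma}\label{lem:fold}
The divisor $\{(h,x):\Jac\psi_h(x)=0\}$, taken over a dense open subset of $H^b$, has exactly one
component $\Delta$ that dominates $\P^n$. At a general point of $\Delta$, the map $\psi_h$ has a fold,
and the member of $\mM_h$ singular at $x$ has nodes at $x,p_1,\ldots,p_a$.
\end{lemma}
\begin{proof}
Fix a general $x$ and a basis $K_1,\ldots,K_b$ of $\mM_{2x}$.
The pair $(h,x)$ is critical exactly when $\det(K_i(h_j))=0$.
By Lemma~\ref{lem:M}(ii),(v) and Bertini's theorem, a general $K\in\mM_{2x}$ cuts an irreducible reduced
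divisor $B_K$ on $H$.

As a function of one $h_j$, with the others general, the determinant is such a general member.
So exactly one of its irreducible factors involves $h_j$.
The factors thus partition $\{1,\ldots,b\}$, and the partition is invariant under all permutations.
A part with one element would be a fixed component. Hence the determinant is irreducible.
Its general zero consists of $b$ general points of $B_K$, for a general $K$.
This gives uniqueness, and Lemma~\ref{lem:M}(iii) gives the nodes.

It remains to check the fold. By Lemma~\ref{lem:M}(i), a member of $\mM$ vanishing on $B_K$ is a multiple of $K$.
So $\pi(B_K)$, which has dimension $n-2$, spans the hyperplane $K^\perp\subset\mM^*$.
This hyperplane has dimension $b+n$ and contains the $N$-dimensional space $T=d\pi_x(\C^N)$.
The vectors $\pi(h_j)$ are independent, and any $b-1$ of them form a basis of $K^\perp/T$.
Up to scale, there is thus a unique relation
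\[
d\pi_x(\xi)=\sum_j\lambda_j\pi(h_j),\qquad\text{with all }\lambda_j\ne0 .
\]
Here $\xi$ spans $\ker d\psi_h(x)$.

By \eqref{eq:pal}, the right side defines a dominant map $\C^b\times B_K^b\dashrightarrow K^\perp$.
The image of its differential is the same for all $\lambda\in(\C^*)^b$, so it is a submersion at our point.
Moving the $h_j$ in $B_K$ therefore realizes all nearby vectors $\xi$.
Hence $\xi^T\nabla^2K(x)\xi\ne0$ in general, which is the fold condition.
Since folds persist, this component also dominates $H^b$.
\end{proof}

\begin{lemma}\label{lem:square}
The triples $(h,x,y)$, with $h$ general and $x\ne y$ in a general fiber of
$\psi_h:\P^n\dashrightarrow\P^n$, form an irreducible variety.
\end{lemma}
\begin{proof}
It suffices to prove this with $h_5,\ldots,h_b$ fixed and general.
The members of $\mM$ through these points define a map $\pi'$ to $\C^{n+5}$.
In affine charts of $H$ and $\P^n$, put
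\[
\alpha(\lambda,h_1,\ldots,h_4)=\sum_{j=1}^4\lambda_j\pi'(h_j),\qquad
\beta(\mu,\nu,x,y)=\mu\pi'(x)+\nu\pi'(y).
\]
By Lemma~\ref{lem:M}(i),(ii), $\beta$ is dominant, since $2N\ge n+5$.

By \eqref{eq:pal}, the sums of three terms of $\alpha$ fill a variety of codimension at most one.
So for general $h$, the map $\alpha$ is a submersion whenever at most one $\lambda_j$ vanishes.
A rational function that is regular wherever $\alpha$ is a submersion is therefore polynomial in $\lambda$.
Apply Lemma~\ref{lem:neg}, with the grading by degree in $\lambda$.
It shows that $\C(\alpha)$ is algebraically closed in the function field of the source.
Thus the general fiber of $\alpha$ is irreducible.

Restrict $\alpha$ to its submersive locus. Its fiber product with $\beta$ is smooth over the source of $\beta$,
with irreducible general fiber. So the fiber product is irreducible.
Every triple in the statement gives an equality $\alpha=\beta$ with $\mu\nu\ne0$.
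All $\lambda_j$ are nonzero, since projection from any $b-1$ of the $h_j$ is birational.
So an open subset of the fiber product maps onto the set of triples.
\end{proof}

\begin{lemma}\label{lem:onto}
Let $B\subsetneq\P^n$ be closed and let $h$ be general.
Every prime divisor of the target of $\psi_h$ is dominated by a prime divisor that lies
neither in $B$ nor in the base locus of $\mM_h$.
\end{lemma}
\begin{proof}
Fix $h_1,\ldots,h_{b-1}$, and take $V'\subset X'$ from Lemma~\ref{lem:inner}.
Put $e=\deg X'$. Since $\psi_h$ has a fold, $e\ge3$.
Choose a closed $R\subsetneq X'$ whose complement is the isomorphic image of an open set that avoids $B$
and the base locus of the system defining $X'$.
Now $\psi_h$ is the projection of $X'$ from a general $y\in V'$.

If the assertion fails, then for general $y$ there is an irreducible $n$-dimensional cone with vertex $y$
whose general line meets $X'$ only in $R\cup\{y\}$.
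By Lemma~\ref{lem:inner}, that line meets $X'$ at $y$ with multiplicity at most $2<e$.
So the cone is the cone over an $(n-1)$-dimensional component $A$ of $R$.
We may take $A$ independent of $y$.

The join of $V'$ and $A$ is $\P^{n+1}$. Otherwise it would be a hypersurface with every point
of the nondegenerate variety $V'$ as a vertex.
By Lemma~\ref{lem:join}, the line through general $y\in V'$ and $z\in A$ thus meets $X'$ only at $y$ and $z$.

This line is not tangent at $y$. Otherwise the hyperplanes $T_yX'$ would all contain $A$ and so lie in a pencil,
whereas the Gauss map is immersive at $y$ and $\dim V'\ge2$.
The tangent cone of $X'$ at a general point $z$ of its divisor $A$ is a union of hyperplanes,
so it does not contain $V'$. It follows that $X'$ has multiplicity $e-1$ along $A$.

As $2(e-1)>e$, all secant lines of $A$ lie in $X'$.
Since $X'$ is not linear, \eqref{eq:pal}, applied in the span of $A$, shows that $A$ is linear.
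The hyperplanes through $A$ then cut residual linear spaces of dimension $n-1$, which cover $X'$.
So the second fundamental form has rank at most $2<n$. This contradicts Lemma~\ref{lem:inner}.
\end{proof}

\section{Galois groups of generating matrices}\label{sec:proofs}

\subsection{The degeneration}

Keep the setting of \S\ref{sec:proj}. Fix $z\in(\C^N)^{r-1}$, let $e_0=(1,0,\ldots,0)$, and put
\[
u'(t)=(p_1,\ldots,p_a,\ h_1,\ldots,h_b,\ q_1+te_0,\ldots,q_\eps+te_0)+t^3z .
\]
The following is a version of the differential Horace lemma.

\begin{lemma}\label{lem:limit}
For general $h$, the tuple $u'(t)$ is admissible for small $t\ne0$, and
$\mL(u'(t))\to x_0\mM_h$ as $t\to0$.
\end{lemma}
\begin{proof}
Take a convergent sequence of forms $K\in\mL(u'(t))$ with $t\to0$, $t\ne0$.
Write $K=P(x_1,\ldots,x_n)+x_0Q$. The values and gradients of $K$ at $p_i$, $h_j$ and $q_j+te_0$ are $O(t^3)$.

At $h_j$, this gives $\nabla P=O(t^3)$ and $Q=O(t^3)$.
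At $q_j+te_0$, the derivative in $x_0$ gives $Q=O(t)$, and then the value of $K$ gives $P(q_j)=O(t^2)$.
By (AH) on $H$ and $E_m=nb+\eps$, no nonzero form of degree $m$ on $H$ is singular at the $h_j$
and vanishes at the $q_j$. Hence $P=O(t^2)$.
The remaining derivatives at $q_j+te_0$ now give $\partial_iQ=O(t)$ there, for $i\ge1$.

So the limit of the sequence lies in $x_0\mM_h$. This space has dimension $N$,
and $\dim\mL(u'(t))\ge N$ for all $t$. Both assertions follow.
\end{proof}

The Jacobian determinant of the limit map $x_0\psi_h$ is a nonzero multiple of $x_0^N\Jac\psi_h$.
Outside $H$, multiplication by $x_0$ preserves folds and nodes.

\subsection{The Galois group and its degree}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The group $\Gamma$ is transitive, because $(\C^N)^r$ is irreducible. So the assertion holds if $\delta\le2$.
This covers the cases that are not perfect \cite[Theorem~1.1]{COV}, and the classical cases $n=1$ and $(n,m)=(2,5)$.
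Proposition~\ref{prop:plane} covers the remaining cases with $n=2$.
We may thus work in the setting of \S\ref{sec:proj}.

Suppose that $\Gamma\ne\mathfrak S_\delta$, and take $\theta$ from Proposition~\ref{prop:theta}.
For general $z$, the function $\theta(u'(t),x)$ is not identically zero.
Let $\theta_0(h,x)$ be the first nonzero coefficient of its Laurent expansion in $t$.
It is rational in $(h,x)$ and homogeneous of degree $-km$ in $x$.

Let $(h,x)\in\Delta$ be general. By Lemmas~\ref{lem:fold} and \ref{lem:limit}, for small $t\ne0$
the critical points of $\psi_{u'(t)}$ near $x$ are folds.
They satisfy the hypotheses of Lemma~\ref{lem:three}, by Lemma~\ref{lem:num}(ii),(iv).
So $\Jb(u'(t),\cdot)$ has no zero in a fixed neighborhood of $x$.
By Hurwitz's theorem, neither does its first nonzero coefficient in $t$.
That coefficient divides $x_0^N\Jac\psi_h$.

The components of the critical divisor other than $\Delta$ do not dominate $\P^n$.
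Hence there is a closed set $B\subsetneq\P^n$, containing $H$ and independent of $h$,
such that $\theta_0(h,\cdot)$ is regular outside $B$ for general $h$.

Letting $t\to0$ in Proposition~\ref{prop:theta}(ii), we see that $\theta_0(h,\cdot)$ is invariant
under the fold involution of $x_0\psi_h$ at $x$.
Choose a nonzero $Q_h\in\mM_h$ depending rationally on $h$.
The function $(x_0Q_h)^k\theta_0$ has degree zero in $x$, and it is also invariant.
So it takes equal values at the two points of a triple, on a nonempty Euclidean open subset
of the variety in Lemma~\ref{lem:square}. By irreducibility, it is constant on general fibers of $\psi_h$.
Thus, for general $h$,
\[
\theta_0(h,x)=s\big(x_0\psi_h(x)\big),
\]
where $s$ is a nonzero rational function on $\C^N$, homogeneous of degree $-k$.

Such an $s$ has a pole along some prime divisor of $\P^n$.
By Lemma~\ref{lem:onto}, $\theta_0(h,\cdot)$ then has a pole along a divisor not contained in $B$.
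This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
A general fiber of $x_0\psi_h$ consists of regular points, which define $\deg\psi_h$ points of $\P^n$.
They persist for $\psi_{u'(t)}$ when $t$ is small.
By \eqref{eq:blow}, they give distinct decompositions of one tensor, at each of which $J\ne0$.
With Lemma~\ref{lem:inner}, we get $\delta\ge\deg X-b$.

Put $j=\lceil n/4\rceil+1$. Take a general point $x$, with affine coordinates $y_1,\ldots,y_n$ centered at it.
Consider the coefficients of $1$, of all $y_i$, and of the $y_iy_l$ with $i,l\le j$.
These are $e=N+j(j+1)/2=(1+o(1))n^2/32$ independent linear functions on forms of degree $m-1$.
By \eqref{eq:room} and (AH), at least $\lfloor(b-\eps)/N\rfloor\ge(1+o(1))n^2/24$ further general double points
impose independent conditions on $\mM^-$.
So for large $n$, Lemma~\ref{lem:rel} lets us prescribe these $e$ coefficients within $\mM^-$.

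Choose $n$ members for which they agree with those of $y_1^2,\ldots,y_j^2,y_{j+1},\ldots,y_n$.
These members have an isolated intersection of multiplicity $2^j$ at $x$.
As $\pi$ is a local isomorphism there, the refined B\'ezout theorem gives $\deg X\ge2^j$.
Since $b$ is bounded by a polynomial in $n$, we get $\delta\ge2^j-b\ge2^{n/4}$ for large $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tower}]
A decomposition determines its generating matrix rationally.
If the tower contained that matrix, $\mathfrak S_\delta$ would be a quotient of the Galois group
of its normal closure. Every composition factor of that group is abelian or has order at most $(\delta-1)!$.
The alternating group of degree $\delta\ge5$ satisfies neither condition.
\end{proof}

\subsection{Simple and defective solutions}

The linear equations in \eqref{eq:sys} express each entry of $\mF$ outside $\mathbb B_0$ through earlier entries.
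So $G$ and the entries indexed by $\mathbb B_0$ determine $\mF$ \cite[Proposition~3.5]{Nie}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $G$ be nondefective, and let $G+t\dot G$ solve \eqref{eq:sys} modulo $t^2$.
The commuting matrices $M_i$ have $r$ distinct joint eigenvalues at $t=0$.
So they can be diagonalized over $\C[t]/(t^2)$, and their joint eigenvalues $v_j(t)$ are zeros of $\varphi[G+t\dot G,\alpha]$.
The matrix $(v_j(t)^\beta)_{j,\beta\in\mathbb B_0}$ is invertible.

Choose $\lambda_j(t)$ so that $\sum_j\lambda_j(t)(1,v_j(t))^{\otimes m}$ agrees with $\mF$ on $\mathbb B_0$.
It then equals $\mF$. Since $d=0$ and $\mF$ is general, the decomposition map has injective differential here.
So the $v_j(t)$ are constant, and $\dot G=0$.

Now let $n\le3$, and let $G$ be any solution. The entries of $\mF$ come from a linear functional on the
algebra $\C[x]/\langle\varphi[G,\alpha]:\alpha\in\mathbb B_1\rangle$, which has length $r$.
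Dividing by the largest ideal in its kernel gives a Gorenstein algebra of some length $r'\le r$.
Finite Gorenstein subschemes of $\C^n$ are smoothable for $n\le3$ \cite{Kle,CJN}.
So $\mF\in\sigma_{r'}$, which forces $r'=r$.

Thus $G$ lies in the closure of the set of matrices with $r$ distinct zeros.
This closure is irreducible of dimension $nr$, and its defective part has smaller dimension.
The tensors generated by that part depend on fewer than $nr+r$ parameters.
The cone over $\sigma_r$ has dimension $nr+r$, so $G$ is nondefective.
\end{proof}

Without a restriction such as $n\le3$, defective solutions can occur.
This is why $\Gamma$ is defined on the nondefective ones.
The following cubic example uses the apolar scheme of Bernardi and Ranestad \cite{BR}.

\begin{exm}
Let $m=3$, $n\ge8$ and $r=2N$, so that $d=0$. Take a general $\mF\in\sigma_r$, and set $\mF_\alpha=0$ for $|\alpha|>3$.
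The Hankel matrix $(\mF_{\alpha+\beta})$ vanishes where $|\alpha|,|\beta|\ge2$, so its rank is at most $2N$.
Its submatrix on $\mathbb B_0\times\mathbb B_0$ has the form
$\left(\begin{smallmatrix}*&C\\C^T&0\end{smallmatrix}\right)$.
The square block $C$ is invertible, because it is so for a sum of $N$ general cubes.

The kernel of the Hankel matrix is therefore an ideal whose quotient has basis $\mathbb B_0$.
It gives a solution of \eqref{eq:sys} whose only zero is the origin.
The span of $\mathbb B_0$ is invariant under translations, so the origin can be replaced by a general point of $\C^n$.
Hence \eqref{eq:sys} has an $n$-dimensional family of defective solutions.
The dimension formula of \cite[Proposition~3.8]{Nie}, which we have not used, fails in this case.
\end{exm}

\end{document}
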